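# Subquadratic Exact Linearizations of the Quadratic Semi-Assignment Problem on Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard linearization of the quadratic semi-assignment problem with $n$ locations has $n^2$ variables for each pair of objects. For symmetric distances, adding these variables in pairs halves their number but weakens the LP bound. We show that, for nonnegative flows and symmetric distances, an aggregation adapted to the distances lowers the order of magnitude and leaves the LP bound unchanged. If the distances are shortest path lengths in a planar network, of any size and with any nonnegative real edge lengths, then $\mathrm{O}(n^{2-\gamma})$ variables and constraints per pair suffice, for a constant $\gamma>0$. The same holds on every fixed surface, with $\gamma$ depending on the surface. No network that reproduces the distances can achieve this size in general. For arbitrary real symmetric distances, $\mathrm{O}(n^2/(\log n)^{\gamma})$ variables and constraints per pair suffice. The bounds do not count nonzero coefficients.

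**Keywords:** quadratic semi-assignment, extended formulation, optimal transport, planar network

## 1 Introduction

Let $M$ be a set of $m$ objects and $N$ a set of $n$ locations. We are given costs $a_{ik}$, flows $f_{ij}\ge 0$, and a symmetric real matrix $d=(d_{kl})$ of distances. The *quadratic semi-assignment problem* (QSAP) is

$$
\begin{aligned}
\text{min.}\quad & \sum_{i\in M}\sum_{k\in N}a_{ik}x_{ik}+\sum_{i<j}(f_{ij}+f_{ji})\sum_{k,l\in N}d_{kl}x_{ik}x_{jl}\\
\text{s. t.}\quad & \sum_{k\in N}x_{ik}=1\quad(i\in M),\qquad x_{ik}\in\{0,1\}\quad(i\in M,\ k\in N).
\end{aligned}
$$

It includes hub allocation and metric labeling. The standard mixed integer programming (MIP) formulation [6, 7, 15] has a variable for each product $x_{ik}x_{jl}$. Write $x_i=(x_{ik})_{k\in N}$. In the LP relaxation, each unit of flow between $i$ and $j$ pays the transportation cost

$$
W(x_i,x_j):=\min\{\langle d,y\rangle \mid y\in\mathbb{R}^{N\times N},\ y\ge0,\ y\mathbf 1=x_i,\ y^\top\mathbf 1=x_j\}. \tag{1}
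$$

This gives a strong bound, but it takes $n^2$ variables per pair.

Saito [14] replaced $x_{ik}x_{jl}$ and $x_{il}x_{jk}$ by their sum and studied the resulting polytope. He pointed out that the size remains of order $m^2n^2$, and his experiments show a loss in the bound. We ask whether another aggregation can lower the order and lose nothing.

We answer this affirmatively. There is a formulation whose LP relaxation charges exactly (1), and whose number of variables and constraints per pair is

- $\mathrm{O}(n^{2-\gamma})$, if $d$ consists of the shortest path distances between $n$ nodes of a network with nonnegative lengths embedded in the plane or in a fixed surface (Theorem 15);
- $\mathrm{O}(n^2/(\log n)^{\gamma})$, for every $d$ (Theorem 16).

In the first bound, $\gamma>0$ and the implied constant depend only on the surface. In particular, they do not depend on the size of the network or on the lengths. In the second bound both constants are absolute. The exponents obtained are small and the equations may be dense, so we make no claim about running times.

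Earlier exact reductions of (1) replace the complete bipartite graph by a smaller network. They apply, for example, to the $\ell_1$ and $\ell_\infty$ distances and to separable costs on grids [3, 4]. Distances between $n$ nodes of a planar network can be reproduced by a network of size $\mathrm{O}(n^4)$ [11], and of size $\mathrm{O}(n^2)$ if the nodes lie on a bounded number of faces [13]. This approach cannot go below quadratic size (Proposition 3). Aprile et al. [2] gave formulations of size $\mathrm{O}(n^2/\log n)$ for the related unweighted systems $u_k+v_l\le1$ on bipartite graphs. Their construction uses complete bipartite subgraphs on which the right-hand side is constant, and a generic real matrix offers no such structure. We are not aware of a published $\mathrm{o}(n^2)$ bound for general costs or for planar network distances.

We use several known ideas. The passage between formulations and slack matrices is due to Yannakakis [17]. Ben-Tal and Nemirovski [5] used folding for regular polygons. Shitov [16] and Kwan, Sauermann, and Zhao [12] let distant parts of a polytope share generators and absorbed the error with a few further generators. Section 3 develops this last idea in a form that needs no bound on the dimension or on the ratios of the data. Section 4 uses Clarkson's random sampling [10] in the abstract form of distal cell decompositions [9], together with forbidden alternations as in [1]. Balls in planar graphs are known to have bounded VC-dimension [8], but we need a stronger property that gives exactly homogeneous blocks of linear size.

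Section 2 defines aggregated formulations. Section 3 introduces folds and shows that many folds yield a small formulation. Section 4 studies distances on a surface. Section 5 finds large folds, and Section 6 derives the main theorems.

## 2 Aggregated formulations and slack matrices

A *block* is a set $B=K\times L$ with $K,L\subseteq N$. A matrix on $B$ is *additive* if it has the form $(u_k+v_l)$. A nonnegative additive matrix is a nonnegative combination of the characteristic matrices of rows and columns. A *slack* on $B$ is a nonnegative matrix on $B$ that differs from $d$ by an additive matrix. Matrices defined on a subset of $N\times N$ are extended by zero when we add them.

**Definition 1.** A family of nonnegative matrices on $B$ is *exact* if its conic hull contains every slack on $B$. We denote the least size of an exact family by $\tau(B)$, and put $\tau(d):=\tau(N\times N)$.

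If blocks $B_1,\dots,B_r\subseteq B$ cover $B$, then

$$
\tau(B)\le\tau(B_1)+\dots+\tau(B_r). \tag{2}
$$

To see this, assign each entry to one block containing it, and restrict the generators of each block to the entries assigned to it.

Let $g^1,\dots,g^r$ be exact on $N\times N$. For $i<j$ we introduce the aggregated variables

$$
z_{ijt}:=\sum_{k,l\in N}g^t_{kl}x_{ik}x_{jl}\qquad(t=1,\dots,r).
$$

We replace this definition by the linear constraints

$$
z_{ij}\ge0,\qquad (x_i,x_j,z_{ij})\in\mathcal A:=\bigl\{(y\mathbf 1,\ y^\top\mathbf 1,\ (\langle g^t,y\rangle)_t)\bigm| y\in\mathbb{R}^{N\times N}\bigr\}. \tag{3}
$$

The linear space $\mathcal A$ is described by at most $r+2n$ equations in $(x_i,x_j,z_{ij})$, so $y$ is not a variable of the formulation. By exactness we can fix $u^0,v^0,\lambda$ with $d_{kl}=u^0_k+v^0_l+\sum_t\lambda_tg^t_{kl}$. In the objective function we replace $\sum_{k,l}d_{kl}x_{ik}x_{jl}$ by

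$$
\langle u^0,x_i\rangle+\langle v^0,x_j\rangle+\langle\lambda,z_{ij}\rangle. \tag{4}
$$

**Proposition 2.** *For an exact family and any probability vectors $x_i,x_j$, the minimum of* (4) *over $z_{ij}$ subject to* (3) *equals $W(x_i,x_j)$.*

*Proof.* If $y$ represents a point of $\mathcal A$, then (4) equals $\langle d,y\rangle$. Every feasible solution of (1) gives a solution of (3), so the minimum is at most $W(x_i,x_j)$.

Conversely, let $(u,v)$ be an optimal dual solution of (1). Then $\sigma=(d_{kl}-u_k-v_l)$ is a slack, and hence a nonnegative combination of the $g^t$. If $y$ represents a solution of (3), it follows that $\langle d,y\rangle-W(x_i,x_j)=\langle\sigma,y\rangle\ge0$. □

The constraints of the symmetric formulation [14] have the form (3). Its family consists of the matrices $\chi_{kk}$ and $\chi_{kl}+\chi_{lk}$, where $\chi_{kl}$ is a unit matrix, and the characteristic matrices of rows and columns with the diagonal entry removed. This family is not exact, even on a line. For locations $0,1,R,R+1$ with $R>1$, take $x_i=(\frac12,\frac12,0,0)$ and $x_j=(0,0,\frac12,\frac12)$. The symmetric relaxation admits a solution of cost $1$, whereas $W(x_i,x_j)=R$.

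We next show that replacing the network by a smaller one does not suffice.

**Proposition 3.** *For each $n$ there is a planar network with $n$ specified nodes such that every network having the same distances between these nodes has at least $n(n-1)/2$ edges.*

*Proof.* Take $n$ points in the plane, no three on a line. Draw all segments between them and place nodes at the crossings. Each segment is the unique shortest path between its ends, and no two segments share an edge. Small changes of the edge lengths therefore change the $n(n-1)/2$ distances independently. Choose these distances linearly independent over $\mathbb Q$. In any network every distance is a sum of edge lengths, and the claim follows. □

## 3 Folding

In this section $d$ is an arbitrary real matrix.

**Definition 4.** Let $B_1=K_1\times L_1$ and $B_2=K_2\times L_2$, where $K_1\cap K_2=L_1\cap L_2=\emptyset$. The pair $(B_1,B_2)$ is a *fold* if there are $\theta\ge0$ and a matrix $d'$, differing from $d$ by an additive matrix, such that

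$$
0\le d'\le\theta\ \text{ on }B_1,\qquad d'\ge4\theta\ \text{ on }B_2,\qquad d'\le0\ \text{ on }(K_1\times L_2)\cup(K_2\times L_1). \tag{5}
$$

Shrinking the two blocks of a fold gives a fold. We will see that every slack has a simple form on at least one of the two blocks. This allows them to share their generators.

Fix a positive integer $s$ and a number $0<\eta\le1/2$.

**Definition 5.** A block has *level* $0$ if it has $s$ rows and $s$ columns. A block has *level* $h\ge1$ if, for some $J$, it can be partitioned into $J$ blocks of level $h-1$ with equally many entries, among which there are at least $\eta J$ disjoint pairs that are folds.

**Theorem 6.** *If $B$ has level $h$ and $s^4(1-\eta)^h\le16$, then $\tau(B)=\mathrm{O}\bigl(|B|(h+1)/s\bigr)$, with an absolute implied constant.*

We call the $s\times s$ blocks at the bottom of the recursive partition *tiles*. A *bundle* on a block $B$ is a union of tiles, defined recursively as follows. A tile contained in $B$ is a bundle on $B$. If $(B_1,B_2)$ is a fold inside $B$ with $\theta>0$, and $U_1,U_2$ are bundles on $B_1,B_2$, then their *join* $U_1\cup U_2$ is a bundle on $B$. We keep the sequence of joins, and the data $(d',\theta)$ of each, as part of the bundle.

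Number the entries of every tile by $p=1,\dots,s^2$. For each bundle we define matrices $g_p$ that are positive on the $p$-th entries of its tiles and zero elsewhere. For a tile, $g_p$ is a unit matrix. For a join, $g_p$ is the sum of positive multiples of the two earlier matrices $g_p$, scaled so that

$$
\max_{e\in U_1}g_p(e)=2\theta,\qquad \max_{e\in U_2}\frac{g_p(e)}{d'(e)}=1. \tag{6}
$$

For a matrix $\rho$ on a tile $P$ of the bundle, let $\hat\rho$ be the unique linear combination of the $g_p$ that agrees with $\rho$ on $P$. A further join does not change the values of $\hat\rho$ on the old bundle.

For a tile $P$ of a bundle $U$, the set $U\setminus P$ is the disjoint union of the bundles that were successively joined to the one containing $P$. We call them the *siblings* of $P$. For a sibling $S$, define a matrix $\omega_S$ on $S$ by $\omega_S=1$ if $S$ was the first member of its join, and by $\omega_S=d'$ if it was the second.

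A matrix on $U$ is *elementary* if it is a nonnegative combination of

- the characteristic matrices of the rows and columns of single tiles, and
- the matrices $d'|_{U_1}$ and $(d'-4\theta)|_{U_2}$ of the joins that form $U$.

For a bundle of $t$ tiles, these are at most $(2s+2)t$ nonnegative matrices.

**Lemma 7.** *Let $U$ be a bundle on $B$ and $\sigma$ a slack on $B$. Then there are a tile $P$ of $U$, a matrix $\rho$ that is zero or a slack on $P$, numbers $\alpha_S\ge0$, and an elementary matrix $\sigma_0$ such that*

$$
\sigma|_U=\rho+\sum_S\alpha_S\omega_S+\sigma_0,\qquad \hat\rho\le\alpha_S\omega_S\ \text{ on }S, \tag{7}
$$

*where $S$ runs over the siblings of $P$. In particular, $\hat\rho\le\sigma$ on $U$.*

*Proof.* We use induction. If $U$ is a tile, take $\rho=\sigma|_U$. Otherwise let $U$ be the join of $U_1$ and $U_2$, and write $\sigma_{kl}=d'_{kl}+u_k+v_l$. For $i=1,2$ put $\mu_i:=\min_{K_i}u+\min_{L_i}v$. On $B_i$ we have

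$$
\sigma_{kl}=d'_{kl}+\mu_i+u'_k+v'_l,
$$

where $u'$ and $v'$ have minimum zero on $K_i$ and $L_i$. The blocks $K_1\times L_2$ and $K_2\times L_1$ lie in $B$, and on them $u_k+v_l\ge\sigma_{kl}\ge0$. Hence

$$
\mu_1+\mu_2\ge0. \tag{8}
$$

Put $\nu_i:=\max\{0,-\mu_i\}$ and define on $B_i$

$$
\sigma^i_{kl}:=d'_{kl}-\nu_i+\min\{u'_k,\nu_i\}+\min\{v'_l,\nu_i\}.
$$

If one of the minima equals $\nu_i$, then $\sigma^i_{kl}\ge d'_{kl}\ge0$. Otherwise $\nu_i=-\mu_i>0$ and $\sigma^i_{kl}=\sigma_{kl}$. Thus $\sigma^i$ is a slack on $B_i$. Moreover $\sigma^i\le d'+\nu_i$, and $\sigma-\sigma^i$ is nonnegative and additive on $B_i$. We distinguish three cases.

(a) Suppose $\mu_2\ge0$. Apply the induction hypothesis to $U_1$ and $\sigma^1$, and write $\hat\rho=\sum_p\beta_pg_p$ on $U$. At an entry of $B_1$ with $u'_k=v'_l=0$, the inequality $\sigma\ge0$ gives $\nu_1\le\theta$. So $\hat\rho\le\sigma^1\le2\theta$ on $U_1$, and (6) gives $\beta_p\le1$. The $g_p$ have disjoint supports, so $\hat\rho\le d'$ on $U_2$. Since $\sigma-d'$ is nonnegative and additive on $B_2$, we obtain (7) with $\alpha_{U_2}=1$.

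(b) Suppose $\mu_2<-4\theta$. Apply the induction hypothesis to $U_2$ and $\sigma^2$. On $U_2$ we have

$$
\hat\rho\le d'+\nu_2\le\Bigl(1+\frac{\nu_2}{4\theta}\Bigr)d'\le\frac{\nu_2}{2\theta}\,d'.
$$

By (6), the coefficients of $\hat\rho$ satisfy $\beta_p\le\nu_2/(2\theta)$, and so $\hat\rho\le\nu_2$ on $U_1$. By (8), $\mu_1\ge\nu_2$. Therefore $\sigma-\nu_2-d'$ is nonnegative and additive on $B_1$. We obtain (7) with $\alpha_{U_1}=\nu_2$.

(c) Suppose $-4\theta\le\mu_2<0$. Then $\mu_1>0$. The matrices $\sigma-d'$ on $B_1$ and $\sigma-(d'-4\theta)$ on $B_2$ are nonnegative and additive. So $\sigma|_U$ is elementary. Take any $P$, with $\rho=0$ and all $\alpha_S=0$. □

**Lemma 8.** *Let $\omega\ge0$ be a matrix and $V$ a linear space of matrices of dimension at most $r$, where $r\ge1$. There are at most $2r+1$ nonnegative matrices whose conic hull contains $\alpha\omega-w/r$ for all $\alpha\ge0$ and $w\in V$ with $|w|\le\alpha\omega$ entrywise.*

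*Proof.* We may assume that all members of $V$ vanish wherever $\omega$ does. In the compact set $\{w\in V\mid |w|\le\omega\}$ choose a basis $w_1,\dots,w_{r'}$ of $V$ with the largest absolute determinant (an Auerbach basis). If $|w|\le\alpha\omega$, Cramer's rule gives $w=\sum_ic_iw_i$ with $|c_i|\le\alpha$. Then

$$
\alpha\omega-\frac wr=\Bigl(1-\frac{r'}r\Bigr)\alpha\omega+\frac1r\sum_i(\alpha\omega-c_iw_i).
$$

This is a nonnegative combination of the nonnegative matrices $\omega$ and $\omega\pm w_i$. □

*Proof of Theorem 6.* Let $T=|B|/s^2$ be the number of tiles. We first show, by induction on $h$, that after discarding some tiles on which $d$ is additive, the remaining tiles can be partitioned into at most $(1-\eta)^hT$ bundles in which each tile has at most $h$ siblings.

Take such partitions for the $J$ blocks of level $h-1$, and consider one of the chosen folds. If $\theta>0$, join the bundles of $B_1$ to those of $B_2$ in pairs until one side is exhausted. If $\theta=0$, then $d$ is additive on $B_1$, and we discard its tiles. In both cases the fold contributes no more bundles than are allowed for one block. The total is at most $(J-\eta J)(1-\eta)^{h-1}T/J$, as required.

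A discarded tile needs at most $2s$ generators. Now fix a bundle $U$ of $t$ tiles. Choose a prime $\ell\ge\max\{2s,\sqrt t\}$ with $\ell=\mathrm{O}(s+\sqrt t)$, and identify the tiles with distinct points of the affine plane over $\mathbb F_\ell$. Fix $2s$ parallel classes of lines, and regard each of their lines $H$ as the union of its tiles. Each tile lies on $2s$ of these lines, and two tiles share at most one. Let $U_P$ be the union of the lines through $P$. Then (7) can be rewritten as

$$
\sigma|_U=\frac1{2s}\sum_{H\supseteq P}\hat\rho|_H+\sum_S\Bigl(\alpha_S\omega_S-\frac1{2s}\hat\rho|_{S\cap U_P}\Bigr)+\sigma_0. \tag{9}
$$

The first sum lies in the conic hull of the $2s^3\ell$ matrices $g_p|_H$. The slacks on a tile span a space of dimension at most $2s$. For fixed $P$ and $S$, the matrix $\hat\rho|_{S\cap U_P}$ therefore lies in a fixed space of dimension at most $2s$. It also lies between $0$ and $\alpha_S\omega_S$. By Lemma 8, at most $4s+1$ generators for each pair $(P,S)$ account for the second sum.

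None of these generators depends on $\sigma$. Including the elementary ones, $U$ needs $\mathrm{O}(st(h+1)+s^4+s^3\sqrt t)$ generators. Let $F\le(1-\eta)^hT$ be the number of bundles. By the Cauchy–Schwarz inequality,

$$
\tau(B)=\mathrm{O}\bigl(sT(h+1)+s^4F+s^3\sqrt{FT}\bigr).
$$

Since $s^4F\le16T$, this is $\mathrm{O}(sT(h+1))$. □

## 4 Distances on a surface

Let $G$ be a connected undirected network with nonnegative edge lengths, embedded in a surface of Euler genus $\kappa$. Planar networks have $\kappa=0$. In this section $N$ is a set of nodes of $G$, and $d$ is the shortest path distance.

A set *crosses* a set $C$ if it contains some but not all elements of $C$.

**Definition 9.** A finite family $(S_k)_{k\in K}$ of subsets of a finite set $Z$ is *$D$-decomposable* if to each $Q\subseteq K$ with $|Q|\le D$ we can assign at most $D$ subsets of $Z$, called the *cells* of $Q$, with the following property. For all $R\subseteq K$ and $w\in Z$, some cell of some $Q\subseteq R$ contains $w$ and is crossed by no $S_k$ with $k\in R$.

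For example, suppose that $Z$ is linearly ordered and each $S_k$ is a union of a bounded number of intervals. Then the family is $D$-decomposable for a bounded $D$. Indeed, the maximal uncrossed interval around $w$ is delimited by endpoints belonging to at most two members of $R$.

**Lemma 10.** *Let $F_k$ $(k\in K)$ and $H$ be real functions on $Z$, with the values $F_k(w)$ distinct at each $w$. Suppose that, for each $a\in K$, the family $(\{F_k<F_a\})_{k\in K}$ is $D$-decomposable. Then $(\{F_k<H\})_{k\in K}$ is $D'$-decomposable, where $D'$ depends only on $D$.*

*Proof.* Let $R$ and $w$ be given. Among the $k\in R$ with $F_k(w)<H(w)$, let $a$ have the largest value. Among the other members of $R$, let $b$ have the smallest value. Take cells $C_a$ and $C_b$ that contain $w$ and are uncrossed by $R$ in the families belonging to $a$ and $b$. Consider

$$
\bigl(C_a\cap\{F_a<H\}\bigr)\cap\bigl(C_b\cap\{F_b\ge H\}\bigr),
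$$

where a parenthesis is replaced by $Z$ if $a$ or $b$ does not exist. This set contains $w$. On it, the members of the first kind satisfy $F_k\le F_a<H$, and the others satisfy $F_k\ge F_b\ge H$. It is therefore uncrossed by $R$. It is specified by at most $2D+2$ members of $R$ and a number of choices bounded in terms of $D$. □

**Lemma 11.** *For every block $K\times L$ and all real vectors $u,v$, the sets*

$$
S_k:=\{l\in L\mid d_{kl}<u_k+v_l\}\qquad(k\in K) \tag{10}
$$

*form a $D$-decomposable family, where $D$ depends only on $\kappa$.*

*Proof.* For every node $w$ of $G$ put $F_k(w):=d(k,w)-u_k$. By decreasing the $u_k$ slightly, which does not change (10), we may assume that these values are distinct at each node. Fix $a\in K$ and put $V_k:=\{w\mid F_k(w)<F_a(w)\}$. By Lemma 10, it suffices to show that $(V_k)_{k\in K}$ is decomposable on the node set of $G$, with a parameter depending only on $\kappa$.

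(a) Take a shortest path tree rooted at $a$. If $w\in V_k$ and $w'$ is a descendant of $w$, then

$$
F_k(w')\le F_k(w)+d(w,w')<F_a(w)+d(w,w')=F_a(w').
$$

So $V_k$ is closed under descendants. The tree has a disk neighborhood in the surface. Walking around it from the root, list the root-to-leaf paths as $P_1,P_2,\dots$. The paths through any given node are consecutive in this list. Put $\varphi_k(i):=|P_i\setminus V_k|$, where paths are regarded as node sets.

(b) Let $b,c\in K$. Suppose that $\varphi_b-\varphi_c$ is alternately negative and positive at $i_1<\dots<i_{2t}$, where $t\ge1$. We claim that $t\le\kappa+1$.

Neither $V_b$ nor $V_c$ contains the root, since otherwise $\varphi_b$ or $\varphi_c$ would vanish identically. Partition the nodes into $X_a,X_b,X_c$ according to which of $F_a,F_b,F_c$ is smallest. The set $X_a$ is the complement of $V_b\cup V_c$, so it is a subtree containing the root. By the triangle inequality, a shortest path from $b$ to a node of $X_b$ stays in $X_b$. Thus $X_b$ is connected, and likewise $X_c$.

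Let $w_j$ be the first node of $P_{i_j}$ outside $X_a$. It lies in exactly one of $V_b$ and $V_c$, so the $w_j$ lie alternately in $X_b$ and $X_c$. They are distinct, because $w_j=w_{j'}$ with $j<j'$ would force $w_{j+1}=w_j$. The tree edges entering $w_1,\dots,w_{2t}$ leave the subtree $X_a$ in this cyclic order.

Contract this subtree and spanning trees of $X_b$ and $X_c$, and keep only these $2t$ edges. We get an embedded bipartite graph on three nodes. The edges around the first node lead alternately to the other two. Hence every facial walk has length at least four, and there are at most $t$ faces. Euler's inequality gives $3-2t+t\ge2-\kappa$, which proves the claim.

(c) Identify $K$ with $\{1,\dots,|K|\}$. For a sufficiently small $\xi>0$, break ties by putting

$$
\psi_k(i):=\sum_{j\le i}\varphi_k(j)\,\xi^{\,i-j}+k\,\xi^{\,i}.
$$

The sign of $\psi_b(i)-\psi_c(i)$ is that of the last nonzero difference $\varphi_b(j)-\varphi_c(j)$ with $j\le i$, or that of $b-c$ if there is none. By (b), each set $\{i\mid\psi_b(i)<\psi_c(i)\}$ is a union of $\mathrm{O}(\kappa+1)$ intervals.

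For each node $w$ choose a path $P_{i(w)}$ through it. Let $H(w)+1/2$ be the number of nodes on the tree path from $a$ to $w$. By (a), $w\in V_k$ if and only if $\psi_k(i(w))<H(w)$. Order the nodes by $i(w)$. The example after Definition 9 shows that the functions $w\mapsto\psi_k(i(w))$ satisfy the hypothesis of Lemma 10. Hence $(V_k)_{k\in K}$ is decomposable as required. □

**Proposition 12.** *For each $0<\varepsilon<1$, the set $L$ can be partitioned into parts each of which is crossed by at most $\varepsilon|K|$ of the sets* (10). *The number of parts is bounded in terms of $\varepsilon$ and $\kappa$.*

*Proof.* Draw $r$ members of $K$ independently and uniformly. Fix at most $D$ of the draws and a cell of the set that they form. If more than $\varepsilon|K|$ of the sets cross this cell, then the probability that no other draw crosses it is at most $(1-\varepsilon)^{r-D}$.

Choose $r$ with $D(r+1)^D(1-\varepsilon)^{r-D}<1$. Then for some sample $R$, every cell of a subset of $R$ that is uncrossed by $R$ is crossed by at most $\varepsilon|K|$ sets. By Lemma 11 these cells cover $L$, and there are at most $D(r+1)^D$ of them. Shrink them to a partition. □

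## 5 Existence of large folds

We first show that in any real matrix a positive fraction of the pairs of entries satisfy a common system of inequalities like (5).

**Lemma 13.** *There are absolute constants $\delta>0$ and $n_0$ with the following property. Let $d$ be any real matrix, and let $B=K\times L$ with $|K|,|L|\ge n_0$. Then there are a matrix $d^0$, differing from $d$ by an additive matrix, and numbers $\alpha,\theta\ge0$ such that at least $\delta|B|^2$ quadruples $(k_1,k_2,l_1,l_2)\in K^2\times L^2$ satisfy*

$$
\alpha\le d^0_{k_1l_1}\le\alpha+\theta,\qquad d^0_{k_2l_2}\ge4\theta,\qquad d^0_{k_1l_2}\le0,\qquad d^0_{k_2l_1}\le0. \tag{11}
$$

*Proof.* Take any three rows and any $3^8$ columns. By three applications of the Erdős–Szekeres theorem, there are columns $l_1,l_0,l_2$ along which each of the three row differences is monotone. We can then order the rows as $k_1,k_0,k_2$ so that a later row minus an earlier row is nondecreasing. Put

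$$
d^0_{kl}:=d_{kl}-d_{kl_0}-d_{k_0l}+d_{k_0l_0}.
$$

This matrix is nonnegative at $e_1=(k_1,l_1)$ and $e_2=(k_2,l_2)$, and nonpositive at $(k_1,l_2)$ and $(k_2,l_1)$.

By double counting, there are $\Omega(|K|^3|L|^3)$ such sextuples. Hence, for some fixed $(k_0,l_0)$, there are $\Omega(|B|^2)$ pairs $e_1\ne e_2$ with these four sign conditions. List the entries of $B$ in nondecreasing order of $d^0$. The conditions are symmetric in $e_1$ and $e_2$, so $e_1$ precedes $e_2$ in at least $\delta_1|B|^2$ of the pairs, for an absolute $\delta_1>0$.

Cut the list into $t=\lceil4/\delta_1\rceil$ nearly equal intervals. For large $n_0$, at most $\delta_1|B|^2/2$ pairs lie within one interval. So some interval contains $e_1$ but not $e_2$ for at least $\delta_1|B|^2/(2t)$ of our pairs. Let $4\theta$ be the last value of $d^0$ in this interval. These pairs satisfy $0\le d^0(e_1)\le4\theta\le d^0(e_2)$. One of the choices $\alpha\in\{0,\theta,2\theta,3\theta\}$ gives (11) for at least a quarter of them. □

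**Proposition 14.** *Let $B=K\times L$ with $|K|,|L|\ge n_0$.*

(i) *If $d$ is a network distance on a surface of Euler genus $\kappa$, then $B$ contains a fold whose blocks have $\lfloor|K|/q\rfloor$ rows and $\lfloor|L|/q\rfloor$ columns. The integer $q\ge2$ depends only on $\kappa$.*

(ii) *If $d$ is any real matrix, then $B$ contains a fold whose blocks have $\lfloor|K|/q\rfloor$ rows and $\lfloor|L|/(q\,9^{|K|})\rfloor$ columns. Here $q\ge2$ is an absolute integer.*

*Proof.* Take $d^0,\alpha,\theta$ from Lemma 13. It suffices to find large sets $K_1,K_2,L_1,L_2$ such that (11) holds on all of $K_1\times K_2\times L_1\times L_2$. At the cost of a factor of two in their sizes, we can make $K_1,K_2$ disjoint and $L_1,L_2$ disjoint. Subtracting $\alpha$ from the rows in $K_1$ and adding $\alpha$ to the columns in $L_2$ then turns $d^0$ into a matrix satisfying (5).

Color each entry by the results of comparing its value in $d^0$ with $0$, $\alpha$, $\alpha+\theta$, and $4\theta$. There are at most nine colors, and (11) depends only on the colors of the four entries.

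(i) The coloring is determined by eight families of the form (10), since on a finite set a weak inequality is a strict one with a slightly larger threshold. Apply Proposition 12 to each family with $\varepsilon=\delta/64$, and take the common refinement of the partitions of $L$. On each part, all but $8\varepsilon|K|$ rows have a constant color.

Call an entry *bad* if its row does not have a constant color on the part containing its column. At most $8\varepsilon|B|$ entries are bad. So at least $(\delta-32\varepsilon)|B|^2=\delta|B|^2/2$ quadruples satisfy (11) and involve no bad entry.

Partition $K$ by recording, for each part of $L$, the constant color of the row or the fact that there is none. The number of parts of both partitions is bounded in terms of $\kappa$. Hence some product of parts $K_1\times K_2\times L_1\times L_2$ contains at least $\delta'|B|^2$ of these quadruples, where $\delta'>0$ depends only on $\kappa$. Then $|K_i|\ge\delta'|K|$ and $|L_i|\ge\delta'|L|$. Each of the four blocks $K_i\times L_j$ has a single color, so (11) holds throughout the product.

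(ii) Partition $L$ into at most $9^{|K|}$ classes of identically colored columns. Call a class *small* if it has fewer than $(\delta/4)9^{-|K|}|L|$ columns. At most $\delta|B|^2/2$ quadruples use a column of a small class. Hence some columns $l_1,l_2$, lying in classes $L_1,L_2$ that are not small, satisfy (11) with at least $\delta|K|^2/2$ pairs $(k_1,k_2)$.

For fixed columns, (11) imposes separate conditions on $k_1$ and $k_2$. So these pairs form a product $K_1\times K_2$ with $|K_i|\ge\delta|K|/2$. Then (11) holds on $K_1\times K_2\times L_1\times L_2$, and we may take $q=\lceil8/\delta\rceil$. □

## 6 Subquadratic formulations of QSAP

For given $\eta$ and $h$ we put $s:=\lceil(1-\eta)^{-h/4}\rceil$, so that $s^4(1-\eta)^h\le16$. Suppose that all blocks with $r$ rows and $c$ columns have level $h$, where $r,c\le n$. We can cover $N\times N$ by at most $4n^2/(rc)$ such blocks. Theorem 6 and (2) give

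$$
\tau(d)=\mathrm{O}\bigl(n^2(h+1)(1-\eta)^{h/4}\bigr). \tag{12}
$$

In both proofs below, $\eta$ is constant and $h$ tends to infinity with $n$. We may thus assume that $s\ge n_0$.

**Theorem 15.** *For each $\kappa$ there are $C$ and $0<\gamma<1$ with the following property. If $d$ is the matrix of distances between $n$ nodes of a connected undirected network with nonnegative real edge lengths, embedded in a surface of Euler genus $\kappa$, then $\tau(d)\le Cn^{2-\gamma}$.*

*Proof.* Take $q$ from Proposition 14 (i), and put $\eta=1/q^2$. For $i\ge1$, a square block of side $sq^i$ contains a fold of two square blocks of side $sq^{i-1}$. Extend their row sets and column sets to partitions into $q$ equal parts. This gives $q^2$ blocks, two of which form a fold. By induction, every square block of side $sq^i$ has level $i$.

Since $sq^h=e^{\mathrm{O}(h)}$, we can choose $h=\Theta(\log n)$ with $sq^h\le n$. The claim follows from (12). □

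The planar case covers any $n$ points in the plane under any norm, and shortest path distances in polygonal domains. In each case we obtain a planar network by overlaying polygonal shortest paths between all pairs of points.

**Theorem 16.** *There are absolute constants $C$ and $\gamma>0$ such that $\tau(d)\le Cn^2/(\log n)^\gamma$ for every real $n\times n$ matrix $d$ with $n\ge2$.*

*Proof.* Take $q$ from Proposition 14 (ii), and put $\eta=1/(4q)$. Define

$$
r_i:=sq^i,\qquad J_i:=4q\,9^{r_i},\qquad c_0:=s,\qquad c_i:=J_ic_{i-1}.
$$

We show by induction that every block with $r_i$ rows and $c_i$ columns has level $i$. Let $i\ge1$. As long as at least half of its columns are unused, Proposition 14 (ii) finds among them a fold of two blocks with $r_{i-1}$ rows and $c_{i-1}$ columns. We thus obtain $J_i/4$ folds with disjoint column sets.

Extend these column sets to a partition into $J_i$ sets of size $c_{i-1}$. Cut each resulting strip into $q$ blocks with $r_{i-1}$ rows, keeping the block of a fold intact if the strip contains one. We get $qJ_i$ blocks of level $i-1$ and $\eta qJ_i$ disjoint folds. This completes the induction.

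We have $r_h\le c_h$ and $\log c_h=\mathrm{O}(r_h)=e^{\mathrm{O}(h)}$. So we can choose $h=\Theta(\log\log n)$ with $c_h\le n$. The claim follows from (12). □

**Corollary 17.** *For each symmetric $d$, QSAP with nonnegative flows has a MIP formulation with $\mathrm{O}(m^2n^2/(\log n)^\gamma)$ variables and constraints, where $\gamma$ is as in Theorem 16. Under the assumptions of Theorem 15, and with its constant $\gamma$, this improves to $\mathrm{O}(m^2n^{2-\gamma})$. The constraints do not depend on $a$ or $f$, and the only integer variables are $x$. For every fractional assignment $x$, the LP relaxation has the same least cost as the standard relaxation.*

*Proof.* Use (3) and (4) for every pair $i<j$, with a smallest exact family. Since $f_{ij}+f_{ji}\ge0$, Proposition 2 applies to each pair separately. If $x$ is integral, then $W(x_i,x_j)$ is the distance between the two assigned locations, so the MIP formulation is valid. □

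The two relaxations therefore give the same bound under any additional constraints on $x$, such as capacities or branching decisions.

The theorems also bound extension complexity. For an exact family, the dual transportation polyhedron $\{(u,v)\mid u_k+v_l\le d_{kl}\}$ is the projection of

$$
\Bigl\{(u,v,\lambda)\Bigm| d_{kl}-u_k-v_l=\sum_t\lambda_tg^t_{kl}\ \ (k,l\in N),\ \ \lambda\ge0\Bigr\}.
$$

It thus has an extended formulation with $\tau(d)$ inequalities. Setting $v=-u$ gives the same bound for the polyhedron of $1$-Lipschitz functions of a metric $d$.

## 7 Conclusion and future work

For nonnegative flows and symmetric distances, the $n^2$ product variables of a pair of objects can be aggregated into $\mathrm{o}(n^2)$ variables without changing the LP bound. For network distances on a fixed surface the saving is a power of $n$, although every network reproducing those distances may need quadratically many edges.

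We have not determined the best exponent for planar networks. It is also open whether Theorem 15 extends to every proper minor-closed class of networks. For this it would suffice to extend Proposition 12, which is the only consequence of the embedding that we use. For computation, the main question is when the aggregated equations can be made sparse.
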